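\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\half}{\tfrac12}
\newcommand{\id}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\yes}{\textsf{yes}}
\newcommand{\no}{\textsf{no}}
\DeclareMathOperator{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Fast Rates of Aggregation on a Reused Holdout\\ via Midpoint Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregation methods compete with the best of $K$ predictors at the fast rate $\log(K)/T$, provided that the predictors are independent of the $T$ observations used to combine them. Independence fails when the holdout is reused, that is, when each new predictor is designed after seeing the current aggregate. For this setting, the published bounds that are logarithmic in $K$ decay as $T^{-1/3}$ or $T^{-2/5}$. We show that the fast rate survives. For Lipschitz and strongly convex losses, including the bounded squared loss, an efficient procedure stays within $\widetilde O(\log(K)/T)$ of the best submission at all times, against any analyst. The procedure moves to midpoints between its own predictor and the submissions, and the resulting negative quadratic term controls both the sampling error and the information leaked about each observation. Its mixing weights depend on the instance, and this is necessary. Among procedures that output convex combinations of the submissions, as the classical ones do, the optimal rate is $\min\{\sqrt K/T,\,T^{-2/3}\}$ up to logarithmic factors. We give applications to bias bounties and to outcome indistinguishability.
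\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to make use of several trained predictors is to combine them on a holdout sample. The theory of this step, known as \emph{model aggregation}, goes back to Nemirovski \cite{nem} and Tsybakov \cite{tsy}. Given $K$ predictors and $T$ observations, any rule that selects one of the predictors has worst-case excess risk at least of order $\sqrt{\log(K)/T}$. For curved losses, a suitable convex combination attains the optimal rate $\log(K)/T$, even with high probability \cite{aud07,lm,lr,hzc}. All these results assume that the dictionary of predictors is independent of the holdout.

This assumption is often violated. In model development, in collaborative competitions \cite{af} and in bias bounty programs \cite{gkr}, the current model is published, somebody proposes a modification, and the same holdout decides what to publish next. The dictionary then depends on the data. Such feedback is the subject of adaptive data analysis \cite{dfhprr,bnsssu}. The Ladder of Blum and Hardt \cite{bh} tracks the best of $K$ adaptive submissions with error $O((\log(KT)/T)^{1/3})$. Hardt \cite{hardt} improved this to $T^{-2/5}$ up to logarithmic factors. The variance-sensitive mechanisms of Feldman and Steinke \cite{fs17,fs18} are better suited to fast rates, but their sample size grows with the square root of the number of informative answers. The works \cite{bh,hardt} left open whether the non-adaptive rate can be matched under reuse. For their problem that rate is $T^{-1/2}$. We settle the corresponding question for aggregation, where the benchmark is $1/T$. We have not seen this version posed in print, and we know of no earlier bound for it that is polylogarithmic in $K$ and faster than $T^{-1/2}$.

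There is a good reason to expect a negative answer. To stay within $\varepsilon$ of the best submission, a procedure may have to change its output about $1/\varepsilon$ times. When $\varepsilon$ is close to $1/T$, it therefore reveals almost one bit per observation. We show that this is indeed fatal for every procedure that outputs a convex combination, but not in general.

\begin{framed}
On a reused holdout, averaging the submissions improves on selecting one of them, but it cannot beat the rate $T^{-2/3}$. The rate $1/T$ is recovered, up to logarithms, once the averaging weights may depend on the instance. A procedure can then arrange that whatever it reveals about a part of the instance space is paid for by progress on that same part.
\end{framed}

Our starting point is the \emph{shifted loss} of van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{hzc}. They evaluate each comparator at the midpoint between it and the learner's own predictor. This produces a negative quadratic term, which cancels the variance of an online to batch conversion. We use the same term twice. One part of it absorbs the error made in testing a submission. The other part bounds the sum of the squared movements of the aggregate, and this sum governs how much is leaked about an observation.

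In Section~\ref{sec:prelim} we define the problem and a midpoint update whose squared movements sum to $O(\log T)$ at \emph{every} instance. Section~\ref{sec:test} contains the main technical result, a test on a reused sample whose accuracy is governed by this sum. In Section~\ref{sec:agg} we combine the two and obtain, with probability at least $1-\delta$, an excess risk of order
\[
\frac{\log(KT/\delta)\,\log(T/\delta)\,\log^6 T}{T}
\]
at all times. Section~\ref{sec:convex} determines the optimal rate for convex combinations, and Section~\ref{sec:compute} discusses computation.

\section{Notation and preliminaries}\label{sec:prelim}

We observe $T\ge2$ independent pairs $(X,Y)$ from an unknown distribution $P$ on $\Zset=\mathcal X\times\mathcal Y$. A predictor is a measurable map from $\mathcal X$ to a closed interval $\mathcal W$ of length at most one. The loss $\ell$ is bounded, and there is $\kappa\in(0,1]$ such that, for all $u,v\in\mathcal W$ and $y\in\mathcal Y$,
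\begin{equation}\label{eq:loss}
|\ell(u,y)-\ell(v,y)|\le|u-v|,\qquad
\ell\big(\half u+\half v,y\big)\le\half\ell(u,y)+\half\ell(v,y)-\kappa(u-v)^2 .
\end{equation}
After rescaling, this covers all Lipschitz and strongly convex losses. The squared loss $\half(u-y)^2$ on $[0,1]$ has $\kappa=1/8$. We write $\ell_f(x,y)=\ell(f(x),y)$, and $M\phi$ for the integral of $\phi$ with respect to a measure $M$. The risk is $R(f)=P\ell_f$. Throughout, $L=\lceil\log_2T\rceil$.

\emph{Adaptive aggregation} proceeds in rounds $k=1,\dots,K$. An analyst submits a predictor $f_k$, and the procedure, which holds the sample, publishes a predictor $g_k$. The analyst may know $P$ and may choose $f_k$ as an arbitrary function of $g_1,\dots,g_{k-1}$, but has no other access to the sample. By conditioning, we may assume that the analyst is deterministic. We want to bound
\[
\mathcal E=\max_{k\le K}\Big(R(g_k)-\min_{i\le k}R(f_i)\Big).
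\]
The following lemma is the form of the shifted loss inequality of \cite{hzc} that we need.

\begin{lemma}\label{lem:mid}
For predictors $f$ and $g$, let $m=\half f+\half g$, $w=(f-g)^2$ and $q=\ell_g-\ell_m-\frac\kappa2w$. Then $q^2\le w\le1$, and
\[
\ell_g-\ell_m\ \ge\ q+\tfrac\kappa4q^2+\tfrac\kappa4w,\qquad\qquad
\ell_g-\ell_f\ \le\ 2\big(q-\tfrac\kappa4q^2\big).
\]
\end{lemma}
\begin{proof}
The Lipschitz property gives $|q|\le\half|f-g|+\frac\kappa2|f-g|^2\le|f-g|$. The first inequality now follows from $\ell_g-\ell_m=q+\frac\kappa2w$. For the second, \eqref{eq:loss} gives $\ell_g-\ell_f\le2(\ell_g-\ell_m)-2\kappa w=2q-\kappa w$.
\end{proof}

Both inequalities leave room for an error proportional to $q^2$, which motivates a definition. A \emph{query} is a function $q:\Zset\to[-1,1]$, and it is answered \yes{} or \no. Given a probability measure $M$ and $\tau>0$, the answer is \emph{$(M,\tau)$-correct} if
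\begin{equation}\label{eq:correct}
\yes\ \Longrightarrow\ Mq+\tfrac\kappa4Mq^2\ge\tau,\qquad\qquad
\no\ \Longrightarrow\ Mq-\tfrac\kappa4Mq^2\le3\tau .
\end{equation}

The \emph{midpoint ladder} maintains a predictor $g$ and a function $a:\mathcal X\to[0,\infty)$, initially $a=0$. Let $A=1+8/\kappa$ and define the regions
\[
G_i=\{x: iA\le a(x)<(i+1)A\},\qquad i=0,\dots,L-1 .
\]
A \emph{step toward $f$} forms $m,w,q$ as in Lemma~\ref{lem:mid} and asks the queries $q\id_{G_0},\dots,q\id_{G_{L-1}}$ in order. At the first \yes, say for $G_i$, it replaces $g$ by $m$ and $a$ by $a+w$ on $G_i$, and the step ends. We call this a \emph{move} of index $i$. If all $L$ answers are \no, the step \emph{stalls}.

\begin{lemma}\label{lem:ladder}
Consider any sequence of steps.
\begin{enumerate}
\item[(a)] Whatever the answers are, the functions $w\id_{G_i}$ of all the moves sum to at most $LA+1$ at every point. The same bound holds for the squares of the queries answered \yes.
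\item[(b)] Suppose that all answers are $(M,\tau)$-correct, with $\tau\ge2^{-L}$. Then every move lowers $M\ell_g$ by at least $\tau$, and whenever a step toward $f$ stalls, $M\ell_g-M\ell_f\le7L\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first sum in (a) equals $a$. A move increases $a(x)$ by at most one, and only if $a(x)<LA$. Since $q^2\le w$, this proves (a).

By Lemma~\ref{lem:mid} and \eqref{eq:correct}, a move of index $i$ satisfies
\begin{equation}\label{eq:move}
M\big((\ell_g-\ell_m)\id_{G_i}\big)\ge\tau+\tfrac\kappa4M(w\id_{G_i}),
\end{equation}
which proves the first claim in (b). Fix a time, let $U_i=\{a\ge iA\}$ at that time, and sum \eqref{eq:move} over all earlier moves of index $i$. Since $a(x)$ never decreases, the moves of index $i$ are consecutive among the moves whose region contains $x$. The integrands on the left therefore telescope, and their sum is at most $\id_{U_i}$. A point of $U_{i+1}$ entered region $i$ with $a\le iA+1$ and left it with $a\ge(i+1)A$. Hence the functions $w\id_{G_i}$ on the right sum to at least $A-1=8/\kappa$ on $U_{i+1}$. We obtain $M(U_i)\ge2M(U_{i+1})$, and so $M(U_L)\le2^{-L}\le\tau$.

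If a step stalls, then Lemma~\ref{lem:mid} and \eqref{eq:correct} give $M((\ell_g-\ell_f)\id_{G_i})\le6\tau$ for each $i<L$. Adding these bounds, and using $\ell_g-\ell_f\le1$ on $U_L$, completes the proof.
\end{proof}

The geometric decay of $M(U_i)$ is a stopping time argument in the style of John and Nirenberg \cite{jn}. Without the regions, \eqref{eq:move} would control the squared movements only on average over $x$. Updating only after a significant improvement is the idea of the Ladder \cite{bh}. Besides \cite{hzc}, midpoints were used to exploit curvature in \cite{men,sb}.

\section{Testing on a reused sample with high probability}\label{sec:test}

We now show how to produce answers that are correct for $P$. A \emph{$(Q,E)$-client} is a deterministic rule that chooses each query as a function of the earlier answers and satisfies the following for every sequence of answers. It asks at most $Q$ queries, it stops once it has received $T$ answers \yes, and
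\[
\sum_{q\text{ answered }\yes}q(z)^2\le E\qquad\text{for all }z\in\Zset .
\]
Given $Q,E\ge1$ and $\delta\in(0,1)$, set
\begin{gather*}
n=\Big\lfloor\frac T{L+1}\Big\rfloor,\quad N=6L^2(Q+T),\quad \Lambda=\log\frac{6N}\delta,\quad D=\log\frac{64LT}\delta,\quad V=E+390L,\\
H=\sqrt{D(D+V)},\quad\theta=\frac1{4L},\quad\eta=\frac\kappa{148L},\quad b=\frac{320LH}n,\quad\tau=b\Lambda,\quad\tau_0=\frac{32L^2\tau}\eta .
\end{gather*}
Note that $n\ge T/(4L)$ and $\tau\ge16L\Lambda/n\ge2^{-L}$. Take $L+1$ disjoint blocks of $n$ observations, with empirical measures $P_0,\dots,P_L$.

For each $j=1,\dots,L$, the tester runs an auxiliary midpoint ladder that tries to tell block $j$ from block $j-1$. Its instance space is $\Zset$, its predictions lie in $[-\theta,\theta]$, its labels are $s=\pm1$, and its loss is $\frac14(c-s)^2$. This loss satisfies \eqref{eq:loss} with constant $1/16$, which these ladders use in place of $\kappa$. The bound in Lemma~\ref{lem:ladder}(a) is then at most $130L$. We denote the predictor of ladder $j$ by $c_j$. It starts at zero and is kept from one query to the next. Let
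\[
M_j=\half P_j\otimes\delta_{+1}+\half P_{j-1}\otimes\delta_{-1}.
\]
A query $q'$ of ladder $j$ is answered \yes{} if $M_jq'+b\xi>2\tau$. Here and below, $\xi$ is a fresh standard logistic variable. We call this a \emph{comparison at stage $j$}, and we call it \emph{positive} if the answer is \yes.

Let $\clip$ be the projection onto $[-\theta,\theta]$. The tester handles a query $q$ of the client as follows.
\begin{enumerate}
\item Set $\phi_L=q$.
\item For $j=L,\dots,1$ do the following. Let $u=\phi_j/(1-c_j)$. Take a step of ladder $j$ toward $\clip(c_j+\eta u)$ and, if it stalls, a step toward $\clip(c_j-\eta u)$. If a move occurs, recompute $u$ and repeat. Once both steps stall, set $\phi_{j-1}=(1+c_j)u$.
\item Answer \yes{} if $P_0\phi_0+b\xi>2\tau_0$, and \no{} otherwise. This is a comparison at stage $0$.
\end{enumerate}
Let $B_j=2^{L-j}$. If some ladder $j$ completes $B_j+1$ moves in total, the tester \emph{halts} and answers \no{} from then on. Stage $0$ has at most $T\le B_0$ positive comparisons, by the definition of a client.

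\begin{theorem}\label{th:test}
For every distribution $P$ and every $(Q,E)$-client, with probability at least $1-\delta$, all answers of the tester are $(P,\tau_0)$-correct. Moreover, for an absolute constant $C$,
\[
\frac{\sqrt E}T<\tau_0\le C\,\frac{\log(QT/\delta)\,\sqrt{\log(T/\delta)\,(E+\log(T/\delta))}\,\log^5T}{\kappa T}.
\]
\end{theorem}

\begin{proof}
The bounds on $\tau_0$ follow from the definitions. We begin with facts that hold on every run. Since $\big(\frac{1+\theta}{1-\theta}\big)^L\le e^{2/3}\le2$, we have
\begin{equation}\label{eq:size}
|\phi_j|\le2|q|\qquad\text{and}\qquad|u|\le3|q| .
\end{equation}
The loop at stage $j\ge1$ is executed at most $Q+B_j+1$ times, each with at most $2L$ comparisons. So there are at most $Q+2L(LQ+2T+L)\le N$ comparisons in total. Let $\xi_t$ be the noise in the $t$-th comparison, and let the \emph{transcript} $\Pi$ be the sequence of all outcomes. The data enter only through $\Pi$: the stage of the next comparison, and every function formed before it, are determined by the earlier outcomes.

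With probability at least $1-2Ne^{-\Lambda}$,
\begin{equation}\label{eq:noise}
b|\xi_t|\le\tau\qquad\text{for all }t\le N .
\end{equation}
In that case all answers given to ladder $j$ are $(M_j,\tau)$-correct, so Lemma~\ref{lem:ladder}(b) applies to it.

\medskip\noindent\emph{Step 1: the tester does not halt.}
Fix $j\ge1$, and condition on the noise and on all blocks other than $j-1$ and $j$. Only stages $j-1$, $j$ and $j+1$ use these two blocks. Together they have at most $2B_j+B_j+\half B_j+1\le5B_j$ positive comparisons. The positions of these comparisons determine $\Pi$, because the outcomes at all other stages can be recomputed. Hence the final value of $c_j$ lies in a fixed set of at most $(N+1)^{5B_j}\le e^{5B_j\Lambda}$ functions.

Let $Z_i$ and $Z_i'$ be the $i$-th observations of blocks $j$ and $j-1$. For a fixed function $c$, put $v_i=c(Z_i)-c(Z_i')$. The $M_j$-risk of the zero predictor minus that of $c$ equals
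\[
\frac1{8n}\sum_{i=1}^n\big(2v_i-c(Z_i)^2-c(Z_i')^2\big)\le\frac1{2n}\sum_{i=1}^n\Big(\frac{v_i}2-\frac{v_i^2}8\Big).
\]
The $v_i$ are independent and symmetric, and $\E e^{v_i/2-v_i^2/8}=\E[\cosh(v_i/2)e^{-v_i^2/8}]\le1$. So the last sum exceeds $6B_j\Lambda$ with probability at most $e^{-6B_j\Lambda}$. By a union bound, with probability at least $1-e^{-\Lambda}$, ladder $j$ lowers its $M_j$-risk by at most $3B_j\Lambda/n\le B_j\tau$ in total. Under \eqref{eq:noise} each move lowers it by at least $\tau$, so there are at most $B_j$ moves.

\medskip\noindent\emph{Step 2: the last block is accurate.}
Condition on the noise and on blocks $0,\dots,L-1$. Only stage $L$ uses block $L$, and it has at most two positive comparisons. As in Step 1, all queries of the client lie in a fixed set of at most $Q(N+1)^2$ functions. Apply Lemma~\ref{lem:bern} (in the Appendix) with $x=4\Lambda$ to $q$, $-q$ and $q^2$, and use $3Q(N+1)^2\le e^{3\Lambda}$. With probability at least $1-e^{-\Lambda}$, every query of the client satisfies
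\begin{equation}\label{eq:top}
|P_Lq-Pq|\le\eta Pq^2+\tau/\eta,\qquad P_Lq^2\le2Pq^2+\tau/2 .
\end{equation}

\medskip\noindent\emph{Step 3: one swap barely changes the law of the transcript.}
Fix $j\ge1$. Generate blocks $j$ and $j-1$ by drawing independent points $z_i^{+},z_i^{-}$ from $P$ and independent uniform signs $\sigma_i$, and setting $Z_i=z_i^{\sigma_i}$, $Z'_i=z_i^{-\sigma_i}$. In Steps 3 and 4 we condition on the points $z_i^\pm$ and on the other blocks, but not on the noise.

Given $\sigma$ and the earlier outcomes, the log-odds of a positive outcome equal the statistic minus the threshold, divided by $b$. Let $\Delta_t$ be the change in the log-odds of comparison $t$ when $\sigma_i$ is flipped. It is zero outside stages $j-1$, $j$ and $j+1$. Put $w_t=q^2$ at stage $0$. At the other stages, let $w_t$ be the function $w\id_G$, where $G$ is the region being tested. By \eqref{eq:size} and Lemma~\ref{lem:mid},
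\[
|\Delta_t|\le\frac d2\Big(\sqrt{w_t(z_i^+)}+\sqrt{w_t(z_i^-)}\Big)\le d,\qquad\text{where }d=\frac4{nb}.
\]
On every transcript, the functions $w_t$ of the positive comparisons at these three stages sum to at most $E+3\cdot130L=V$. Thus $\sum_{t\text{ positive}}\Delta_t^2\le d^2V$. Put $\lambda=5dH=\theta/4$. By Lemma~\ref{lem:ratio} (in the Appendix), for every set $\mathcal S$ of transcripts and all $\sigma,\sigma'$ that differ in one coordinate,
\begin{equation}\label{eq:dp}
\Pr(\Pi\in\mathcal S\mid\sigma)\le e^{\lambda}\Pr(\Pi\in\mathcal S\mid\sigma')+e^{-D}.
\end{equation}

\medskip\noindent\emph{Step 4: neighboring blocks are close in a multiplicative sense.}
Consider any list of $3Q$ functions $r:\Zset\to[-1,1]$ determined by $\Pi$. We claim that, with probability at least $1-3Qe^{-\Lambda}-\delta/(2L)$, all of them satisfy
\begin{equation}\label{eq:mult}
(P_j-P_{j-1})r\le\tfrac\theta2(P_j+P_{j-1})|r|+\tau .
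\end{equation}
Let $p^\star=e^{2\lambda}/(1+e^{2\lambda})$. Let $F_i$ be the event that the conditional probability, given $\Pi$ and $\sigma_1,\dots,\sigma_{i-1}$, of the realized value of $\sigma_i$ is at most $p^\star$. Fix $\sigma_1,\dots,\sigma_{i-1}$, and let $\mu_s$ be the law of $\Pi$ when in addition $\sigma_i=s$. On $\{\sigma_i=s\}$, the event $F_i$ fails exactly when $\Pi$ belongs to $\mathcal S=\{\mu_s>e^{2\lambda}\mu_{-s}\}$. Averaging \eqref{eq:dp} over the later signs gives
\[
\mu_s(\mathcal S)\le e^\lambda\mu_{-s}(\mathcal S)+e^{-D}\le e^{-\lambda}\mu_s(\mathcal S)+e^{-D}.
\]
So $F_i$ fails with probability at most $2e^{-D}/\lambda$, and $F=\bigcap_iF_i$ fails with probability at most $32Lne^{-D}\le\delta/(2L)$.

Take $r$ from the list and let $v_i=r(z_i^+)-r(z_i^-)$. Then $v_i$ is determined by $\Pi$, $|v_i|\le2$, and $n(P_j-P_{j-1})r=\sum_i\sigma_iv_i$. We have
\[
\E\big[e^{\lambda\sigma_iv_i}\id_{F_i}\,\big|\,\Pi,\sigma_1,\dots,\sigma_{i-1}\big]
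\le p^\star e^{\lambda|v_i|}+(1-p^\star)e^{-\lambda|v_i|}
\le e^{\lambda^2|v_i|+\lambda^2v_i^2/2}\le e^{2\lambda^2|v_i|}.
\]
For the first inequality, either the sign agreeing with $v_i$ has conditional probability at most $p^\star$, or it is excluded by $F_i$ and the other sign has probability at most $1-p^\star$. The second inequality is Hoeffding's lemma, with $2p^\star-1=\tanh\lambda\le\lambda$. Iterating this bound and applying Markov's inequality,
\[
\Pr\Big(F\ \text{ and }\ \sum_i\sigma_iv_i>2\lambda\sum_i|v_i|+\Lambda/\lambda\Big)\le e^{-\Lambda}.
\]
Since $\sum_i|v_i|\le n(P_j+P_{j-1})|r|$ and $\Lambda/(\lambda n)\le\tau$, the claim follows.

We apply the claim to three functions for each query $q$ of the client. The first is $-q^2$. The other two are the overflows
\[
r^{\pm}=c_j\pm\eta u-\clip(c_j\pm\eta u)
\]
at the moment when both steps of stage $j$ have stalled. Entries of the list that are never defined are set to zero.

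\medskip\noindent\emph{Step 5: conclusion.}
With probability at least $1-(2N+L+1+3QL)e^{-\Lambda}-\delta/2\ge1-\delta$, all the events above hold for all $j$. Assume that they do, and fix a query $q$. Inequality \eqref{eq:mult} for $-q^2$ gives $P_{j-1}q^2\le\frac{1+\theta}{1-\theta}(P_jq^2+\tau)$. Iterating and using \eqref{eq:top},
\begin{equation}\label{eq:var}
P_jq^2\le2(P_Lq^2+L\tau)\le4Pq^2+3L\tau,\qquad j=0,\dots,L .
\end{equation}
Consider stage $j$ at the moment when both steps have stalled. Write $c=c_j$ and define the linear functional
\[
\Gamma(h)=P_j\big((1-c)h\big)-P_{j-1}\big((1+c)h\big)=(P_j-P_{j-1})h-(P_j+P_{j-1})(ch).
\]
By construction, $\Gamma(u)=P_j\phi_j-P_{j-1}\phi_{j-1}$. Decompose $\eta u=h+r^+$, where $h=\clip(c+\eta u)-c$. By \eqref{eq:size}, $|h|\le3\eta|q|$. The $M_j$-risk of $c$ minus that of $c+h$ equals $\frac18\big(2\Gamma(h)-(P_j+P_{j-1})h^2\big)$, and by Lemma~\ref{lem:ladder}(b) it is at most $7L\tau$. Therefore
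\[
\Gamma(h)\le28L\tau+\tfrac92\eta^2(P_j+P_{j-1})q^2 .
\]
Wherever $r^+\ne0$, it has the sign of $c$, and $|c|\ge\theta-3\eta\ge\theta/2$. Thus $cr^+\ge\frac\theta2|r^+|$, and \eqref{eq:mult} gives $\Gamma(r^+)\le\tau$. The same argument applies to $-u$. Together with \eqref{eq:var}, this yields
\[
|P_j\phi_j-P_{j-1}\phi_{j-1}|\le\frac{29L\tau}\eta+9\eta\big(4Pq^2+3L\tau\big).
\]
We sum over $j$, and use \eqref{eq:noise}, \eqref{eq:top} and $27\eta^2\le1$, to get
\[
|P_0\phi_0+b\xi-Pq|\le37\eta L\,Pq^2+\frac{32L^2\tau}\eta=\frac\kappa4Pq^2+\tau_0 .
\]
Since the threshold at stage $0$ is $2\tau_0$, both implications in \eqref{eq:correct} follow.
\end{proof}

\paragraph{Technical overview and related ideas.}
The usual analysis of a reused holdout shows that its empirical means stay accurate, an approach with known limits \cite{nsssu}. Here block $0$ is allowed to be overfitted, and the ratios $(1+c_j)/(1-c_j)$ reweight it. A move of ladder $j$ uses up more of the discrepancy between its two blocks than its outcome can create. This is why the budgets $B_j$ can be halved at each stage.

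Several ingredients have earlier sources. Counting transcripts, as in Steps 1 and 2, comes from \cite{bh,dfhprr}. Correcting a surrogate distribution only when a noisy check fails is the idea of private multiplicative weights \cite{hr}, and checking one sample against another appears in \cite{dfhprr,rrsstw}. Estimating a density ratio with a discriminator is standard \cite{bbs}. Step 3 is a differential privacy statement in which an observation is charged only for the positive tests that involve it, as in \cite{kms,cl}. The sequential argument in Step 4 follows \cite{rrst,snj}.

\paragraph{Additional notation.}
Below, $\lesssim$ hides an absolute constant. The notation $\widetilde O(\cdot)$ also hides powers of $\log(T/\delta)$ or, in a sample size bound, powers of the logarithms of the accuracy and the confidence.

\section{Model aggregation with adaptively chosen dictionaries}\label{sec:agg}

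Our procedure runs one midpoint ladder for the loss $\ell$, started at $g=f_1$. On receiving $f_k$, it takes steps toward $f_k$ until one stalls, and then publishes $g_k=g$. If the total number of moves reaches $T$, it asks no more queries and keeps $g$ fixed. The queries are answered by the tester of Section~\ref{sec:test}, with $Q=L(K+T)$ and $E=LA+1$.

\begin{theorem}\label{th:main}
Suppose that the loss satisfies \eqref{eq:loss}. For every distribution $P$ and every analyst, with probability at least $1-\delta$, the risks $R(g_k)$ are nonincreasing in $k$, and
\[
\max_{k\le K}\Big(R(g_k)-\min_{i\le k}R(f_i)\Big)\lesssim\frac{\log(KT/\delta)\,\log(T/\delta)\,\log^6T}{\kappa^{3/2}\,T}.
\]
\end{theorem}
\begin{proof}
The published predictors, and hence the submissions and the queries, are determined by the earlier answers. There are at most $K+T$ steps, each with at most $L$ queries. By Lemma~\ref{lem:ladder}(a), the analyst and the ladder together form a $(Q,E)$-client, with $E\le10L/\kappa$.

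Consider the event of Theorem~\ref{th:test}. By Lemma~\ref{lem:ladder}(b), each move lowers the risk by at least $\tau_0>1/T$. Any two risks differ by at most one, so fewer than $T$ moves occur. Every round therefore ends with a stalled step, and for $i\le k$,
\[
R(g_k)\le R(g_i)\le R(f_i)+7L\tau_0 .
\]
It remains to insert the bound on $\tau_0$.
\end{proof}

For the squared loss, the rate $\min\{1,\log(K)/T\}$ cannot be improved even when the dictionary is fixed in advance \cite{tsy,aud09}. So, at fixed confidence, Theorem~\ref{th:main} is optimal for every $K\ge2$ up to a power of $\log T$. Accuracy $\varepsilon$ takes $\widetilde O(\log(K)/\varepsilon)$ observations, whereas the dependence on $\varepsilon$ is $\varepsilon^{-3}$ in \cite{bh} and $\varepsilon^{-5/2}$ in \cite{hardt}. Those works allow any bounded loss and also estimate the value of the best risk. Either requirement rules out a rate faster than $T^{-1/2}$. We give two applications.

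\subsection{Bias bounties}

\begin{example}
In the framework of Globus-Harris, Kearns and Roth \cite{gkr}, a participant inspects the deployed model $g_{k-1}$. The participant then submits a group $G\subseteq\mathcal X$ and a model $h$ that is claimed to be better on $G$. Let $f_k$ equal $h$ on $G$ and $g_{k-1}$ elsewhere. By Theorem~\ref{th:main}, for the squared loss, $\widetilde O(\log(K)/\varepsilon)$ observations ensure with high probability that, for all submissions,
\[
R(g_k)\le R(g_{k-1})-\max\big\{0,\ P\big((\ell_{g_{k-1}}-\ell_h)\id_G\big)-\varepsilon\big\}.
\]
\end{example}
The holdout in \cite{gkr} has size $\widetilde O(\log(K)/\varepsilon^3)$. Their method needs no curvature and certifies each accepted submission. Ours guarantees that the deployed model realizes the improvement.

\subsection{Outcome indistinguishability}

Let $\mathcal W=\mathcal Y=[0,1]$. An \emph{auditor} is an arbitrary map that takes the description of a predictor $g$ and returns a function $u_g:\mathcal X\to[-1,1]$. For binary outcomes, the advantage of a distinguisher in the sense of Dwork et al.\ \cite{dkrry} has the form $\E[u_g(X)(Y-g(X))]$. This includes their strongest distinguishers, which have oracle access or code access to $g$.

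\begin{corollary}\label{cor:oi}
Given any $J$ auditors, one can compute from $T$ observations a predictor $g$ such that, with probability at least $1-\delta$, each auditor satisfies
\[
\big|\E[u_g(X)(Y-g(X))]\big|\lesssim\sqrt{\frac{\log(JT/\delta)\,\log(T/\delta)\,\log^6T}T}.
\]
\end{corollary}
\begin{proof}
Use the loss $\half(u-y)^2$. Let $\varepsilon$ be the bound of Theorem~\ref{th:main} for $K=1+2J(T+1)$, and let $\alpha=\sqrt{2\varepsilon}$. Submit $f_1=\half$. Then make passes over all auditors and both signs, submitting $g\pm\alpha u_g$ projected onto $[0,1]$, where $g$ is the current predictor. Stop after a pass without a move. This takes at most $T+1$ passes. Projection does not increase the loss, so each submission $f$ in the last pass satisfies
\[
\half\alpha^2=\varepsilon\ge R(g)-R(f)\ge\pm\alpha\E[u_g(X)(Y-g(X))]-\half\alpha^2 .
\]
Hence every correlation is at most $\alpha$ in absolute value.
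\end{proof}

The boosting constructions of \cite{hkrr,dkrry} take order $\alpha^{-2}$ steps to reach advantage $\alpha$. Up to logarithms, this costs $\alpha^{-4}$ observations with fresh data at each step, and $\alpha^{-3}$ with the standard tools of adaptive data analysis. Corollary~\ref{cor:oi} needs $\widetilde O(\log(J)/\alpha^2)$. The exponent of $\alpha$ is optimal, because the case where $\mathcal X$ is a single point and $u_g=1$ is mean estimation.

\section{Convex aggregates}\label{sec:convex}

In Theorem~\ref{th:main}, the value $g_k(x)$ is an average of $f_1(x),\dots,f_k(x)$ with weights that depend on $x$. Call a procedure \emph{convex} if $g_k$ always lies in the convex hull of the functions $f_1,\dots,f_k$. The optimal procedures for fixed dictionaries in \cite{aud07,lm,lr,hzc} are all convex. We start with an upper bound for this class.

\begin{proposition}\label{prop:convex}
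Under \eqref{eq:loss}, there is a convex procedure such that, for every distribution and every analyst, with probability at least $1-\delta$,
\[
\mathcal E\lesssim\frac{\min\{\sqrt K,T^{1/3}\}}{\kappa T}\,\log(KT/\delta)\,\log(T/\delta)\,\log^5T .
\]
\end{proposition}
\begin{proof}
Run the procedure of Section~\ref{sec:agg} with the single region $\mathcal X$ in place of $G_0,\dots,G_{L-1}$. Each move halves $f_k-g$, so the functions $w$ of the moves in one round sum to at most $4/3$. If $2K\le T^{2/3}$, take $E=2K$. Otherwise take $E=\lceil T^{2/3}\rceil$, and cap the number of moves at $E$ instead of $T$. In both cases we have a $(K+T,E)$-client.

On the event of Theorem~\ref{th:test}, each move lowers the risk by at least $\tau_0$, as in \eqref{eq:move}. So there are at most $1/\tau_0<T/\sqrt E$ moves, and the cap is not reached. By Lemma~\ref{lem:mid}, the stalled step that ends round $k$ gives $R(g_k)\le R(f_k)+6\tau_0$. Since the risk never increases, $\mathcal E\le6\tau_0$.
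\end{proof}

For the lower bound we use the information-theoretic hardness theorem of Steinke and Ullman \cite{su}, in the following weak form.

\begin{quote}
There is an integer $C_0$ such that, for every sufficiently large $s$, there is a finite set $\mathcal U$ with the following property. Consider any randomized mechanism that receives $s$ independent draws from a distribution $\nu$ on $\mathcal U$ and answers $C_0s^2$ adaptively chosen functions $\psi_t:\mathcal U\to[-1,1]$ with real numbers. Then, for some $\nu$ and some adversary, with probability at least $1/3$, some answer differs from $\nu\psi_t$ by more than $1/2$.
\end{quote}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for all $T,K\ge1/c$, the following holds on a suitable instance space, with the squared loss on $[0,1]$. For every convex procedure, possibly randomized, there are a distribution and an analyst such that, with probability at least $1/4$,
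\[
\mathcal E\ge c\,\frac{\min\{\sqrt K,T^{1/3}\}}T .
\]
\end{theorem}
\begin{proof}
We rescale the predictions to $[-1,1]$ and use the loss $(v-y)^2$, which multiplies all risks by $8$. Let $s$ be the largest integer such that $J=C_0s^2$ and $p=s/(12T)$ satisfy $11J\le K$ and $p\le1/(16J)$. Then $s$ is at least a constant multiple of $\min\{\sqrt K,T^{1/3}\}$. Let $\mathcal X=\{\bot\}\cup(\mathcal U\times[-1,1])$. Given $\nu$, define $P$ as follows. The label is always $1$. With probability $1-p$ the instance is $\bot$. Otherwise it is $(x,\omega)$, where $x\sim\nu$ and $\omega$ is independent and uniform on $[-1,1]$.

We turn a convex procedure into a mechanism as in the quoted theorem. The mechanism uses its $s$ draws to simulate $T$ observations from $P$, and fills in $\bot$ if it runs out. By Markov's inequality, it runs out with probability at most $1/12$.

Given $\psi_t$, let $\chi_t(x,\omega)=1$ if $\omega\le\psi_t(x)$, and $\chi_t(x,\omega)=-1$ otherwise. Conditionally on $X\neq\bot$, its mean is $\mu_t=\nu\psi_t$. For each of the eleven multiples $\beta$ of $1/5$ in $[-1,1]$, the mechanism submits the predictor
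\[
f_{t,\beta}(\bot)=\frac t{2J},\qquad f_{t,\beta}(x,\omega)=\beta\chi_t(x,\omega).
\]
It then writes the published predictor as a convex combination $g=\sum_{t'\le t}\sum_\beta\gamma_{t',\beta}f_{t',\beta}$, and answers $\widehat\beta_t=\sum_\beta\gamma_{t,\beta}\,\beta$.

Let $\zeta$ be the total weight of the submissions with $t'<t$. Then $g(\bot)\le(t-\zeta)/(2J)$. Since $t/(2J)\le1/2$, the loss of $g$ at $\bot$ exceeds that of every $f_{t,\beta}$ by at least $\zeta/(2J)$. Away from $\bot$ we have $|g-\widehat\beta_t\chi_t|\le\zeta$, so $(1-g)^2\ge(1-\widehat\beta_t\chi_t)^2-4\zeta$. For any $\beta$, the conditional mean of $(1-\beta\chi_t)^2$ is $1-\mu_t^2+(\beta-\mu_t)^2$. Some grid point is within $1/10$ of $\mu_t$, and therefore
\[
R(g)-\min_\beta R(f_{t,\beta})\ge\frac{(1-p)\zeta}{2J}-4p\zeta+p\Big((\widehat\beta_t-\mu_t)^2-\frac1{100}\Big)\ge p\Big((\widehat\beta_t-\mu_t)^2-\frac1{100}\Big),
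\]
where we used $p\le1/(16J)$.

Take $\nu$ and the adversary from the quoted theorem. The adversary, together with the translation above, is an analyst. If the procedure is run on a true sample from $P$, then with probability at least $\frac13-\frac1{12}=\frac14$ some $t$ has $|\widehat\beta_t-\mu_t|>1/2$. In that case the excess risk is at least $p/5=s/(60T)$.
\end{proof}

Proposition~\ref{prop:convex} and Theorem~\ref{th:lower} match up to logarithmic factors. The proof also explains the role of the regions in Section~\ref{sec:prelim}. The analyst attaches a probe of a rare set to real progress elsewhere, and a convex procedure cannot accept one without the other. The midpoint ladder separates the instances at which it has already moved a lot, and moves there again only in return for progress on them.

\section{Computational complexity and additional remarks}\label{sec:compute}

The procedure of Theorem~\ref{th:main} needs the submissions only through their values on the holdout. Each comparison and each move takes $O(T)$ arithmetic operations and loss evaluations, so the total cost is $O((K+T)T\log^3T)$. The published predictor is described by its list of moves, each of which is a submission and a region index. To evaluate it at a new point $x$, one replays the list while keeping track of the two numbers $g(x)$ and $a(x)$.

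We have not optimized the constants or the powers of $\log T$, and they are too large for direct practical use. Our bound is also quadratic in $\log(1/\delta)$, while the bounds for fixed dictionaries are linear in it. We do not know the exact logarithmic price of adaptivity. Finally, the regions must depend on $x$ alone, and this is why we assume \eqref{eq:loss}. Whether the rate $\widetilde O(\log(K)/T)$ holds for all bounded exp-concave losses, as it does for fixed dictionaries \cite{hzc}, remains open.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{af} J. Abernethy and R. Frongillo. A collaborative mechanism for crowdsourcing prediction problems. \emph{NeurIPS}, 2011.
\bibitem{aud07} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NeurIPS}, 2007.
\bibitem{aud09} J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics}, 2009.
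\bibitem{bnsssu} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{bbs} S. Bickel, M. Br\"uckner, and T. Scheffer. Discriminative learning under covariate shift. \emph{JMLR}, 2009.
\bibitem{bh} A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem{cl} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem{dfhprr} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{dkrry} C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. \emph{STOC}, 2021.
\bibitem{fs17} V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. \emph{COLT}, 2017.
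\bibitem{fs18} V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem{gkr} I. Globus-Harris, M. Kearns, and A. Roth. An algorithmic framework for bias bounties. \emph{FAccT}, 2022.
\bibitem{hardt} M. Hardt. Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733, 2017.
\bibitem{hr} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{hkrr} \'U. H\'ebert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{hzc} D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv preprint, 2023.
\bibitem{jn} F. John and L. Nirenberg. On functions of bounded mean oscillation. \emph{Communications on Pure and Applied Mathematics}, 1961.
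\bibitem{kms} H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.
\bibitem{lm} G. Lecu\'e and S. Mendelson. Aggregation via empirical risk minimization. \emph{Probability Theory and Related Fields}, 2009.
\bibitem{lr} G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Annals of Statistics}, 2014.
\bibitem{men} S. Mendelson. An unrestricted learning procedure. \emph{Journal of the ACM}, 2019.
\bibitem{nem} A. Nemirovski. Topics in non-parametric statistics. \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XXVIII}, 2000.
\bibitem{nsssu} K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018.
\bibitem{rrsstw} R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, and B. Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. \emph{AISTATS}, 2020.
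\bibitem{rrst} R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.
\bibitem{sb} E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. \emph{ALT}, 2023.
\bibitem{snj} T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. \emph{NeurIPS}, 2023.
\bibitem{su} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem{tsy} A. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\end{thebibliography}}

\appendix
\section{Auxiliary lemmas}

The first lemma is a standard form of Bernstein's inequality.

\begin{lemma}\label{lem:bern}
Let $\widehat P$ be the empirical measure of $n$ independent draws from $P$, and fix $\phi:\Zset\to[-1,1]$. For $\lambda\in(0,1]$ and $x>0$, with probability at least $1-e^{-x}$,
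\[
\widehat P\phi-P\phi\le\lambda P\phi^2+\frac x{\lambda n}.
\]
\end{lemma}
\begin{proof}
Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\log Pe^{\lambda\phi}\le\lambda P\phi+\lambda^2P\phi^2$. Apply Markov's inequality to $e^{\lambda n\widehat P\phi}$.
\end{proof}

The second bounds a likelihood ratio in terms of the positive outcomes only.

\begin{lemma}\label{lem:ratio}
Let $\mu$ and $\mu'$ be laws of a sequence of bits $I_1,I_2,\dots$, with a common bounded stopping rule. Given the first $t-1$ bits, suppose that the log-odds of $I_t=1$ are finite, and that under $\mu'$ they exceed those under $\mu$ by $\Delta_t$. Suppose that $|\Delta_t|\le d$ and $\sum_tI_t\Delta_t^2\le d^2V$ on every sequence. Let $D\ge1$ and $H=\sqrt{D(D+V)}$, and assume that $0<5dH\le1$. Then, for every set $\mathcal S$,
\[
\mu(\mathcal S)\le e^{5dH}\mu'(\mathcal S)+e^{-D}.
\]
\end{lemma}
\begin{proof}
Let $\beta=D/(4dH)$, so that $\beta\ge1$ and $\beta d\le1/4$. Condition on the first $t-1$ bits. Let $\gamma$ be the probability of $I_t=1$ under $\mu$, and put $x=\beta\Delta_t$. The ratio of the conditional probabilities of $I_t$ under $\mu$ and $\mu'$ is $\rho_t=e^{-I_t\Delta_t}\big(1+\gamma(e^{\Delta_t}-1)\big)$. Under $\mu$,
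\begin{align*}
\E\big[\rho_t^\beta e^{-3x^2I_t}\big]
&=\big(1+\gamma(e^{x/\beta}-1)\big)^\beta\big(1+\gamma(e^{-x-3x^2}-1)\big)\\
&\le\exp\Big(\gamma\big(e^x+e^{-x-3x^2}-2\big)\Big)\le1 .
\end{align*}
The first inequality uses $1+v\le e^v$ and $\beta(e^{x/\beta}-1)\le e^x-1$, which holds by convexity. For the second, the function $\log(2-e^x)$ has value $0$ and slope $-1$ at zero, and its second derivative $-2e^x/(2-e^x)^2$ is at least $-6$ for $|x|\le1/4$. Hence $\log(2-e^x)\ge-x-3x^2$ on this range.

Thus $\prod_t\rho_t^\beta e^{-3\beta^2\Delta_t^2I_t}$ has mean at most one under $\mu$. By Markov's inequality, outside an event of $\mu$-probability at most $e^{-D}$,
\[
\log\frac{\mu}{\mu'}=\sum_t\log\rho_t\le3\beta d^2V+\frac D\beta=\frac{3dDV}{4H}+4dH\le5dH .
\]
Splitting $\mathcal S$ according to this event proves the lemma.
\end{proof}

\end{document}
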